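\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bt}{{\bm{\theta}}}

\title{Exponential Convergence of Random Projection Neural Networks:\\ Counterexamples and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Fabiani, which asserts that Random Projection Neural Networks (RPNNs) of best approximation, with a smooth non-polynomial activation function, converge exponentially to every infinitely differentiable target. The theorem is false as stated, for every activation function, so it cannot be proved at full strength. We give a short proof of a corrected version. If the internal parameters are drawn independently from any fixed density, then almost surely the convergence is exponential for all analytic targets, and faster than any power for all infinitely differentiable ones. This holds in every $L^p$ norm and for every non-polynomial analytic activation function without long gaps in its Taylor series, including the logistic sigmoid. Counterexamples show that none of the added hypotheses can simply be deleted. The proof uses a union bound and classical complex analysis, and needs no estimate on a random matrix.
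\end{abstract}

\section{Introduction}
Artificial neural networks are now common trial spaces in numerical analysis, where they compete with polynomials and splines whose convergence rates are well understood. Their own approximation theory began with density results. Cybenko (1989) \cite{cybenko} treated sigmoidal activation functions by studying the measures that annihilate all neurons. Leshno et al.\ (1993) \cite{leshno} treated non-polynomial activation functions, recovering the monomials by differentiating a neuron with respect to its internal weight. Mhaskar (1996) \cite{mhaskar} turned this device into rates for smooth and analytic targets, using specially placed internal parameters.

In a Random Projection Neural Network (RPNN) the internal parameters are sampled, and only the external weights are trained. For $N$ neurons, Igelnik and Pao (1995) \cite{igelnik} obtained the Monte Carlo rate $N^{-1/2}$, and Bach (2017) \cite{bach} related faster rates to the spectrum of a kernel operator. Fabiani (2024) \cite{fabiani} reported much faster convergence on an interval, and stated the following as Theorem 4.1 of that paper. (We refer throughout to the arXiv version of February 2024.)

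\begin{claim}
Let the activation function be infinitely differentiable and non-polynomial, and let the internal weights and biases be fixed, with $(\alpha_j,\beta_j)\ne\pm(\alpha_{j'},\beta_{j'})$ for $j\neq j'$. Then, for every $f\in C^\infty(\R)$, the error of the RPNN of best $L^p$ approximation on $[a,b]$ decays exponentially in $N$.
\end{claim}

Several related estimates have appeared since. Ming and Yu (2025) \cite{my1} proved spectral convergence for random Fourier features in one dimension. Their multidimensional theory (2026) \cite{my2} rests on kernel interpolation scales and operator concentration; for analytic targets in one dimension it gives the rate $\exp(-cN/\log N)$. Fu and Wang (2026) \cite{fuwang} obtained algebraic rates for random sigmoids whose slopes grow with the width, by ridge representations and Gram matrix concentration. Li, Mao and Xu (2026) \cite{lmx} studied analytic activation functions on the sphere, with quasi-uniform or random directions. Chen, Luo and Peng (2026) \cite{clp} treated general features and targets in the associated kernel space, with a sampling law built from leverage scores. These works cover settings that we do not consider. We are not aware, however, of a complete earlier proof of a rate $e^{-cN}$ for all analytic targets when sigmoidal neurons are drawn from an arbitrary fixed density.

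\subsection{Main contributions}
We first show that the Claim is false. It fails for three separate reasons, concerning the target, the internal parameters and the activation function. Our positive results therefore have stronger hypotheses than the Claim.

We then prove exponential convergence for analytic targets, any sampling density, and a class of activation functions containing the usual analytic ones (Theorem \ref{thm:main}). As in \cite{fabiani}, the network is compared with a polynomial. The simplification is that we never solve for the external weights, so there is no Vandermonde-type matrix to invert and no kernel operator to estimate. Instead, we observe that $N$ random neurons nearly span a fixed fraction of all neurons. By analyticity they nearly span all neurons with small parameters, and hence the monomials.

The ingredients are known separately. Lemma \ref{lem:span} combines a basis of maximal volume, as in Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg (2008) \cite{ak}, with the sample compression argument of Littlestone and Warmuth (1986) \cite{lw}; see \cite{cdd} for a related use of random samples in reduced bases. Lemma \ref{lem:small} is the classical propagation of smallness from sets of positive measure, see Vessella (1999) \cite{vessella} and Apraiz and Escauriaza (2013) \cite{ae}; its proof by interpolation is also a classical idea. The use of duality and the extraction of monomials come from \cite{cybenko,leshno,mhaskar}. Our contribution is their combination, and we prove both lemmas in full.

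Finally, we show that all the activation functions of the Claim can be kept if the sampling law may be selected for each $N$ (Theorem \ref{thm:smooth}). This is a variant of Mhaskar's construction.

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and lists the classical facts we use. Section \ref{sec:limits} contains the counterexamples, and Section \ref{sec:main} the corrected theorem and its proof. Section \ref{sec:selection} concerns the choice of the sampling law. In Section \ref{sec:examples} we check the hypothesis on the activation function for the standard examples, and in Section \ref{sec:discussion} we discuss the limits of the results.

\section{Preliminaries on RPNNs}
\label{sec:prelim}
We work on $[-1,1]$. Passing to another interval changes the internal parameters by an invertible linear map, which preserves the existence of a density. The norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the measure $dx/2$, so that $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$.

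Given a continuous activation function $\psi:\R\to\R$ and $\bt=(\alpha,\beta)$, put $\psi_\bt(x)=\psi(\alpha x+\beta)$. The RPNNs with internal parameters $\bt_j=(\alpha_j,\beta_j)$ form the space
\[
\M_N=\operatorname{span}\{1,\psi_{\bt_1},\dots,\psi_{\bt_N}\}.
\]
For $f\in C[-1,1]$ and $1\le p\le\infty$, the errors of best approximation by RPNNs and by polynomials are
\[
e_N(f)_p=\min_{g\in\M_N}\|f-g\|_p,\qquad E_n(f)_p=\min_{\deg P\le n}\|f-P\|_p .
\]
The minima exist because the spaces are finite-dimensional. Being an infimum over the external weights, $e_N(f)_p$ is upper semicontinuous, hence measurable, in $f$ and the internal parameters.

\subsection{Classical tools}
Besides basic complex analysis, we use three standard facts; see \cite{dl} for the first two.

\emph{Duality.} Call a signed measure $\mu$ on $[-1,1]$ an \emph{annihilator} if its total variation is at most $1$ and it integrates every element of $\M_N$ to zero. By the Hahn--Banach theorem,
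\begin{equation}\label{eq:dual}
e_N(f)_\infty=\max\Big\{\Big|\int f\,d\mu\Big| : \mu\text{ is an annihilator}\Big\}.
\end{equation}

\emph{The theorems of Bernstein and Jackson.} On a compact interval, the uniform distance from a function to the polynomials of degree at most $n$ is $O(q^n)$ for some $q<1$ if the function is analytic in a neighbourhood of the interval. It is $O(n^{-\nu})$ if the function is of class $C^\nu$.

\emph{Size of coefficients.} If $P=\sum_{k\le n}a_kx^k$, then $\sum|a_k|\le12^n\|P\|_1$. Indeed, the $k$-th Legendre coefficient of $P$ has modulus at most $(2k+1)\|P\|_1$. By the three-term recurrence, the moduli of the coefficients of the $k$-th Legendre polynomial sum to at most $3^k$. Finally, $(n+1)^23^n\le12^n$.

A polynomial $P$ of best approximation to $f$ has $\|P\|_1\le\|P\|_p\le2\|f\|_p$. The last fact therefore reduces our problem to the monomials:
\begin{equation}\label{eq:reduction}
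e_N(f)_p\le E_n(f)_p+2\cdot12^n\,\|f\|_p\,\max_{0\le k\le n}e_N(x^k)_\infty .
\end{equation}

\subsection{Activation functions without gaps}
Let $\psi$ be real-analytic on $\R$ and not a polynomial, and put $b_n=\psi^{(n)}(0)/n!$.

\begin{definition}
An index $n\ge1$ is \emph{dominant} if $|b_l|^{1/l}\le2|b_n|^{1/n}$ for all $l\ge n$. We call $\psi$ \emph{gap-free} if the ratios of consecutive dominant indices are bounded.
\end{definition}

Every tail of the sequence $|b_l|^{1/l}$ has a finite positive supremum, and any index of that tail attaining at least half of it is dominant. So there are always infinitely many dominant indices, and $b_n\ne0$ for each of them. For the logistic sigmoid, all large odd indices are dominant (Section \ref{sec:examples}).

\section{Limits of Best Approximation with RPNN}
\label{sec:limits}

\subsection{Smooth targets}
The following theorem refutes the Claim for every activation function. It is a randomized form of a classical phenomenon, known from Bernstein's lethargy theorem and from Shapiro (1964) \cite{shapiro}.

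\begin{theorem}\label{thm:false}
Let $\psi$ be continuous, and let internal parameters, deterministic or random, be given for each $N$. There is a non-random $f\in C^\infty(\R)$ such that, almost surely,
\[
e_N(f)_p\ge e^{-2\sqrt N}\qquad\text{for all large $N$ and all }1\le p\le\infty .
\]
\end{theorem}
\begin{proof}
Let $\xi_1,\xi_2,\dots$ be uniform on $[-1,1]$, independent of each other and of the parameters. Put
\[
f_\xi(x)=\sum_{k\ge1}\xi_ke^{-\sqrt k}\cos(k\pi x).
\]
All differentiated series converge uniformly, so $f_\xi\in C^\infty(\R)$. Fix the parameters. Since $\dim\M_N\le N+1$, some $g=\sum_{k=1}^{N+2}g_k\cos(k\pi x)$ with $\max|g_k|=1$ is orthogonal to $\M_N$. As $\|g\|_\infty\le N+2$,
\[
2(N+2)\,e_N(f_\xi)_1\ge2|\langle f_\xi,g\rangle|=\Big|\sum_{k=1}^{N+2}\xi_kg_ke^{-\sqrt k}\Big| .
\]
Condition on all the $\xi_k$ except one with $|g_k|=1$. We see that the right side is below $N^{-2}e^{-\sqrt{N+2}}$ with probability at most $N^{-2}$. By the Borel--Cantelli lemma, for almost every $\xi$ we have $e_N(f_\xi)_1\ge e^{-2\sqrt N}$ for all large $N$. By Fubini's theorem, some $\xi$ has this property for almost all parameters.
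\end{proof}

Letting the parameters depend on the target does not rescue the Claim. Take $\psi(t)=e^t$ and the smooth function equal to $f(x)=e^{-1/\sqrt x}\cos(\pi/x)$ for $x>0$ and to $0$ otherwise. By Rolle's theorem, a nonzero element of $\M_N$ has at most $N$ zeros. So each element of $\M_N$ is nonnegative or nonpositive on one of the intervals $(\frac1{k+1},\frac1k)$ with $1\le k\le N+1$. There the positive and negative parts of $f$ both have integral at least $e^{-\sqrt{k+1}}/(\pi(k+1)^2)$. Hence, for \emph{all} internal parameters,
\[
e_N(f)_p\ge\frac{e^{-\sqrt{N+2}}}{2\pi(N+2)^2}.
\]

\subsection{Arbitrary internal parameters}
Take the logistic sigmoid $\psi(t)=1/(1+e^{-t})$, distinct weights $\alpha_j>0$ and biases $\beta_j=0$, as the Claim allows. Since $\psi-\frac12$ is odd, every element of $\M_N$ has constant even part. Taking even parts does not increase $L^p$ norms, so $e_N(x^2)_p\ge E_0(x^2)_p>0$ for all $N$. Thus there may be no convergence even for a polynomial target.

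\subsection{Arbitrary activation functions}
Let the $\bt_j$ be independent and uniform on $[-1,1]^2$. If $\psi$ is a smooth bump function supported outside $[-2,2]$, then $\M_N$ contains only constants. Requiring $\psi$ to be analytic is still not enough.

\begin{theorem}\label{thm:gap}
For these parameters and $f(x)=e^x$, there is an entire non-polynomial activation function such that, almost surely, $e_N(f)_2>1/N$ for infinitely many $N$.
\end{theorem}
The proof, which is not needed for our positive results, is in Appendix \ref{sec:appendix}.

These examples match three gaps in the proof of \cite[Lemma 4.2]{fabiani}. First, exponential decay of $E_N(f)_p$ is used for functions that are only smooth. Second, a matrix is declared invertible because its rows are values of independent polynomials, which guarantees this only at generic nodes. Third, the error made by replacing $\psi$ with a polynomial is multiplied by the external weights, whose size is not estimated.

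\section{Main result: Exponential Convergence for analytic targets}
\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\psi$ be real-analytic on $\R$ and not a polynomial. Let the $\bt_j$ be independent, with a common law $\rho$ that has a density on $\R^2$. There are $c>0$ and $N_0$, depending only on $\psi$ and $\rho$, such that for each $N\ge N_0$, with probability at least $1-(4/5)^N$,
\begin{equation}\label{eq:main}
e_N(f)_p\le E_n(f)_p+e^{-cN}\|f\|_p
\end{equation}
for all $f\in C[-1,1]$, all $1\le p\le\infty$ and all dominant $n\le cN$.

If $\psi$ is gap-free, then almost surely, for all $p$ and $f$ simultaneously:
\begin{itemize}
\item[(a)] $e_N(f)_p=O(e^{-c'N})$, with $c'=c'(f,\psi,\rho)>0$, if $f$ is analytic in a neighbourhood of $[-1,1]$;
\item[(b)] $e_N(f)_p=O(N^{-\nu})$ if $f\in C^\nu[-1,1]$.
\end{itemize}
If $\psi$ is not gap-free, (a) and (b) still hold along an infinite sequence of widths $N$ depending only on $\psi$ and $\rho$.
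\end{theorem}

Fix $R$ such that the square $D=[-R,R]^2$ has $\rho(D)\ge3/4$. Let $N\ge8$ and $m=\lfloor N/8\rfloor$. Let $\varepsilon_m>0$ be the uniform distance on $[-2R,2R]$ from $\psi$ to the polynomials of degree less than $m$. The first lemma says that many neurons that were not sampled lie close to $\M_N$.

\begin{lemma}\label{lem:span}
With probability at least $1-(4/5)^N$, the set $S=\{\bt\in D: e_N(\psi_\bt)_\infty\le N\varepsilon_m\}$ satisfies $\rho(S)\ge1/4$.
\end{lemma}
\begin{proof}
For $J\subset\{1,\dots,N\}$, let $B_J$ be the set of $\bt\in D$ for which $\psi_\bt$ has uniform distance greater than $N\varepsilon_m$ from $\operatorname{span}\{\psi_{\bt_j}:j\in J\}$.

We first show that some $B_J$ with $|J|\le m$ contains no sample point. Each $\psi_{\bt_i}$ with $\bt_i\in D$ is within $\varepsilon_m$ of a polynomial $Q_i$ of degree less than $m$. Among the $Q_i$, choose a basis $(Q_j)_{j\in J}$ of their span whose determinant, in fixed coordinates on that span, has maximal modulus. (If the span is zero, take $J=\emptyset$.) By Cramer's rule, each $Q_i$ equals $\sum_{j\in J}w_jQ_j$ with $|w_j|\le1$. Hence $\|\psi_{\bt_i}-\sum_{j\in J} w_j\psi_{\bt_j}\|_\infty\le(m+1)\varepsilon_m\le N\varepsilon_m$, as required.

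For a fixed $J$, the set $B_J$ depends only on $(\bt_j)_{j\in J}$. So the event that $\rho(B_J)>1/2$ while the other $N-|J|$ points all miss $B_J$ has probability at most $2^{|J|-N}$. The union of these events over $|J|\le m$ has probability at most
\[
\sum_{J\subset\{1,\dots,N\}}16^{m-|J|}\,2^{|J|-N}=16^m\Big(\frac9{16}\Big)^N\le\Big(\frac{9\sqrt2}{16}\Big)^N\le\Big(\frac45\Big)^N .
\]
Outside this union, the set $J$ chosen above has $\rho(B_J)\le1/2$, and $S\supset D\setminus B_J$.
\end{proof}

The second lemma lets us pass from many neurons to all neurons with small parameters.

\begin{lemma}\label{lem:small}
Let $U\subset\C$ be an open rectangle containing $I=[-R,R]$, let $K\subset U$ be compact, and let $\delta>0$. There are $C$ and $\gamma\in(0,1)$ with the following property. If $G$ is holomorphic on $U\times U$ with $|G|\le1$, if $\eta>0$, and if $|G|\le\eta$ on a subset of $D$ of area at least $\delta$, then $|G|\le C\eta^\gamma$ on $K\times K$.
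\end{lemma}
\begin{proof}
Put $\ell=\delta/(4R)$. By Fubini's theorem, the $\beta\in I$ for which $\{\alpha\in I:|G(\alpha,\beta)|\le\eta\}$ has measure at least $\ell$ form a set of measure at least $\ell$. It therefore suffices to prove the one-variable statement and apply it twice, first in $\alpha$ and then in $\beta$.

So let $g$ be holomorphic on $U$ with $|g|\le1$, and let the compact set $\{t\in I:|g(t)|\le\eta\}$ have measure at least $\ell$. We may assume $\eta\le1$. Take a conformal map $\varphi$ of $U$ onto the unit disc, and put
\[
\varphi_t=\frac{\varphi-\varphi(t)}{1-\overline{\varphi(t)}\,\varphi},\qquad t\in I .
\]
Then $|\varphi_t|<1$ on $U$. By compactness there are $\lambda\in(0,1)$ and $\kappa>0$ such that $|\varphi_t|\le\lambda$ on $K$ and $|\varphi_t(s)|\ge\kappa|s-t|$, for all $s,t\in I$.

Given $k\ge1$, cut the compact set into $k$ consecutive parts of equal measure. This yields points $t_0,\dots,t_k$ in it with $|t_i-t_j|\ge\ell|i-j|/k$. With $H=\max\{1,2e/(\kappa\ell)\}$, the interpolant
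\[
L=\sum_{i=0}^kg(t_i)\prod_{j\ne i}\frac{\varphi_{t_j}}{\varphi_{t_j}(t_i)}
\qquad\text{satisfies}\qquad
|L|\le\eta\Big(\frac k{\kappa\ell}\Big)^k\sum_{i=0}^k\frac1{i!\,(k-i)!}\le\eta H^k
\]
on $U$. Since $g-L$ vanishes at every $t_i$, the Schwarz lemma gives $|g-L|\le(1+\eta H^k)\prod_i|\varphi_{t_i}|$. Hence
\[
|g|\le2\eta H^k+\lambda^k\quad\text{on }K,
\]
and this is trivially true for $k=0$ too. Choose $k\ge0$ with $(\lambda/H)^{k+1}<\eta\le(\lambda/H)^k$, and fix $\gamma\in(0,1)$ with $\lambda\le(\lambda/H)^\gamma$. Then $|g|\le3\lambda^k\le(3/\lambda)\eta^\gamma$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Constants below depend only on $\psi$ and $\rho$. Choose a thin open rectangle $U\supset[-R,R]$, centred at $0$, such that $\psi$ extends to a bounded holomorphic function on $2U$. Choose a disc $K=\{|z|\le r\}\subset U$ with $0<r\le R$. Since $\rho$ has a density, there is $\delta>0$ such that every set of $\rho$-measure at least $1/4$ has area at least $\delta$.

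Suppose that the event of Lemma \ref{lem:span} occurs, and let $\mu$ be an annihilator. The function
\[
G(\alpha,\beta)=\int\psi(\alpha x+\beta)\,d\mu(x)
\]
is holomorphic on $U\times U$ and bounded by $\sup_{2U}|\psi|$. By Eq.~\eqref{eq:dual}, $|G|\le N\varepsilon_m$ on $S$. Lemma \ref{lem:small}, applied to $G/\sup_{2U}|\psi|$, gives $|G|\le CN\varepsilon_m^\gamma$ on $K\times K$. The Taylor coefficient of $\alpha^k\beta^{n-k}$ in $G$ is $\binom nk b_n\int x^k\,d\mu$. Thus Cauchy's estimate and Eq.~\eqref{eq:dual} give
\begin{equation}\label{eq:monomials}
|b_n|\,e_N(x^k)_\infty\le CN r^{-n}\varepsilon_m^\gamma,\qquad0\le k\le n .
\end{equation}

To divide by $|b_n|$, let $n\le\gamma m$ be dominant and put $u=\min\{1,8R|b_n|^{1/n}\}$. For fixed constants $C$ and $q\in[\frac12,1)$ we have
\[
\varepsilon_m\le C(qu)^m .
\]
If $u=1$, this is Bernstein's theorem. If $u<1$, dominance gives $|b_l|(2R)^l\le(u/2)^l$ for $l\ge n$. The Taylor series then converges to $\psi$ on $[-2R,2R]$, and its terms of degree at least $m$ sum to at most $2(u/2)^m$ in modulus.

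Since $u^{\gamma m}\le u^n\le(8R)^n|b_n|$, Eq.~\eqref{eq:monomials} gives $e_N(x^k)_\infty\le CNq^{\gamma m}(8R/r)^n$ for $k\le n$. By Eq.~\eqref{eq:reduction},
\[
e_N(f)_p\le E_n(f)_p+CNq^{\gamma m}(96R/r)^n\|f\|_p .
\]
Now $m\ge N/16$. Choose $0<c\le\gamma/16$ with $c\,(1+\log(96R/r))<\frac\gamma{16}\log(1/q)$. Then Eq.~\eqref{eq:main} follows for all large $N$ and all dominant $n\le cN$.

By the Borel--Cantelli lemma, almost surely Eq.~\eqref{eq:main} holds for all large $N$. If $\psi$ is gap-free, the largest dominant $n\le cN$ is at least a fixed positive multiple of $N$ for large $N$. So (a) and (b) follow from the theorems of Bernstein and Jackson. In general, the same argument applies to the widths $N=\lceil n/c\rceil$ with $n$ dominant.
\end{proof}

The order of the exponent in (a) is optimal. Replacing $\sqrt k$ by $k$ in the proof of Theorem \ref{thm:false} produces an analytic target with $e_N(f)_p\ge e^{-2N}$ for all large $N$, almost surely.

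\section{On the selection of the sampling law}
\label{sec:selection}
Theorem \ref{thm:main} allows any density and restricts the activation function. If the law may instead be selected for each $N$, every activation function of the Claim is admissible. The idea of taking small weights near a common bias is Mhaskar's \cite{mhaskar}; by duality, the proof comes down to Rolle's theorem.

\begin{theorem}\label{thm:smooth}
Let $\psi\in C^\infty(\R)$ be non-polynomial. For each $N\ge1$ there is a rectangle $D_N\subset\R^2$ such that, if $\bt_1,\dots,\bt_N$ are independent and uniform on $D_N$, then with probability at least $1-2^{-N}$,
\[
e_N(f)_p\le E_N(f)_p+e^{-N}\|f\|_p\qquad\text{for all }f\in C[-1,1],\ 1\le p\le\infty .
\]
In particular, conclusions (a) and (b) of Theorem \ref{thm:main} hold almost surely, with $c'$ depending only on $f$.
\end{theorem}
\begin{proof}
There is an interval on which $\psi^{(N)}$ has no zero. The lower derivatives have finitely many zeros there, so some $\beta$ has $\psi^{(k)}(\beta)\ne0$ for all $k\le N$. First let all biases equal $\beta$, and let the $\alpha_j\in[-h,h]$ be distinct and nonzero, with $h\le1$.

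For an annihilator $\mu$, the function $g(\alpha)=\int\psi(\alpha x+\beta)\,d\mu(x)$ vanishes at $0,\alpha_1,\dots,\alpha_N$. By Rolle's theorem, $g^{(k)}$ has a zero in $[-h,h]$ for each $k\le N$. Hence
\[
\Big|\psi^{(k)}(\beta)\int x^k\,d\mu\Big|=|g^{(k)}(0)|\le h\max_{|t-\beta|\le1}|\psi^{(k+1)}(t)| .
\]
By Eq.~\eqref{eq:dual}, we can fix $h>0$ so that $2\cdot12^N\max_{k\le N}e_N(x^k)_\infty<e^{-N}$ for all such weights.

Now let the $(\alpha_j,\zeta_j)$ be independent and uniform on $[-h,h]\times[-1,1]$, and put $\beta_j=\beta+h'\zeta_j$. By upper semicontinuity, the strict inequality almost surely persists for all sufficiently small $h'$. So for some fixed $h'>0$ it holds with probability at least $1-2^{-N}$. Take $D_N=[-h,h]\times[\beta-h',\beta+h']$ and apply Eq.~\eqref{eq:reduction} with $n=N$. The rates follow as before.
\end{proof}

\section{Examples}
\label{sec:examples}
Suppose that, from some index on, the $n$ with $b_n\neq0$ form an arithmetic progression, along which $|b_n|^{1/n}\sim\kappa n^{-s}$ with $\kappa>0$ and $s\ge0$. Then all large indices of the progression are dominant, so $\psi$ is gap-free.

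For the logistic sigmoid $\sigma$, the partial fraction expansion
\[
\sigma(t)=\frac12+\sum_{l\ge0}\frac{2t}{t^2+\pi^2(2l+1)^2}
\]
gives $|b_n|=2\pi^{-n-1}\sum_{l\ge0}(2l+1)^{-n-1}$ for odd $n$, and $b_n=0$ for even $n\ge2$. The criterion thus holds with $s=0$. It follows for $\tanh t=2\sigma(2t)-1$, for softplus (a primitive of $\sigma$) and for SiLU ($t\sigma(t)$). The explicit Taylor series and Stirling's formula give it with $s=0$ for $\arctan$, with $s=1/2$ for the Gaussian, $\operatorname{erf}$ and GELU, and with $s=1$ for $\sin$, $\cos$ and $\exp$.

In particular, Theorem \ref{thm:main} covers the naive scheme of \cite[Section 5.1]{fabiani}, which uses logistic neurons with parameters uniform on $[-1,1]^2$.

\section{Discussion}
\label{sec:discussion}
No choice of internal parameters made in advance gives exponential convergence for all smooth targets. What is true, for the usual analytic activation functions and any fixed density, is that $N$ random neurons approximate as well as polynomials of degree proportional to $N$, up to an exponentially small term. This gives the exponential rate asserted in \cite{fabiani} when the target is analytic, and also the rate $O(N^{-\nu})$ announced there for finite smoothness.

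Our results concern best approximation in exact arithmetic. The constant $c$ may be very small and we give no bound on the external weights, so there is no conflict with the plateaus observed in \cite{fabiani} for the naive scheme in double precision. The function-agnostic and function-informed schemes of that paper use weight ranges that grow with $N$, and our positive results do not cover them.

\appendix
\section{Proof of slow convergence for an entire activation function}
\label{sec:appendix}
\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $X$ be the complete metrizable space of entire functions that are real on $\R$, with locally uniform convergence. For $\psi\in X$, let $A_N(\psi)$ be the event that $1,\psi_{\bt_1},\dots,\psi_{\bt_N}$ are linearly independent and $e_N(f)_2>1/N$. For fixed parameters this is an open condition on $\psi$, since the squared distance is then a ratio of Gram determinants. By Fatou's lemma, the sets
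\[
O_i=\{\psi\in X:\mathbb P(A_N(\psi))>1-2^{-i}\text{ for some }N\ge i\}
\]
are open.

To see that $O_i$ is dense, it suffices to approximate a real polynomial $P$, say of degree at most $d$. Choose $N\ge i$ with $E_d(f)_2>1/N$, and put $v_j(x)=\cos(\omega(\alpha_jx+\beta_j))$. Almost surely the $|\alpha_j|$ are distinct and nonzero. Then, as $\omega\to\infty$, the Riemann--Lebesgue lemma shows that the Gram matrix of the $v_j$ tends to half the identity, and that $\langle v_j,g\rangle\to0$ for each continuous $g$. Consequently $1,x,\dots,x^d,v_1,\dots,v_N$ are independent for large $\omega$, and the $L^2$ distance from $f$ to their span $W$ tends to $E_d(f)_2$.

Fix $\omega$ so that, with probability greater than $1-2^{-i}$, these functions are independent and the distance exceeds $1/N$. Let $\psi(t)=P(t)+\tau\cos(\omega t)$ with $\tau\ne0$. Each $\psi_{\bt_j}$ is $\tau v_j$ plus a polynomial of degree at most $d$, so $\M_N\subset W$ and $A_N(\psi)$ holds on this event. Thus $\psi\in O_i$, and $\psi\to P$ as $\tau\to0$.

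By Baire's theorem, some $\psi$ lies in every $O_i$. By the Borel--Cantelli lemma, almost surely $A_N(\psi)$ holds for infinitely many $N$. In particular $\dim\M_N$ is unbounded, so $\psi$ is not a polynomial.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ae} J. Apraiz and L. Escauriaza. Null-control and measurable sets. \emph{ESAIM Control Optim. Calc. Var.}, 19:239--254, 2013.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74:97--114, 2008.
\bibitem{bach} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{J. Mach. Learn. Res.}, 18:1--38, 2017.
\bibitem{clp} J. Chen, Y. Luo and X. Peng. A convergence analysis of the random feature method for linear PDEs. arXiv:2611.20951, 2026.
\bibitem{cdd} A. Cohen, W. Dahmen and R. DeVore. Reduced basis greedy selection using random training sets. arXiv:1810.09344, 2018.
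\bibitem{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.
\bibitem{dl} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{fabiani} G. Fabiani. Random projection neural networks of best approximation: Convergence theory and practical applications. arXiv:2402.11397, 2024.
\bibitem{fuwang} Z. Fu and Y. Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797, 2026.
\bibitem{igelnik} B. Igelnik and Y.-H. Pao. Stochastic choice of basis functions in adaptive function approximation and the functional-link net. \emph{IEEE Trans. Neural Networks}, 6:1320--1329, 1995.
\bibitem{leshno} M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
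\bibitem{lmx} J. Li, T. Mao and J. Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276, 2026.
\bibitem{lw} N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.
\bibitem{mhaskar} H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.
\bibitem{my1} P. Ming and H. Yu. Spectral convergence of random feature method in one dimension. arXiv:2507.07371, 2025.
\bibitem{my2} P. Ming and H. Yu. Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401, 2026.
\bibitem{shapiro} H. S. Shapiro. Some negative theorems of approximation theory. \emph{Michigan Math. J.}, 11:211--217, 1964.
\bibitem{vessella} S. Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Math.}, 11:695--703, 1999.
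\end{thebibliography}

\end{document}
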